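# Dynamic Spectrum Management: Discrepancy and the Worst-Case Duality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $K\ge2$ users share $N$ frequency tones, treat interference as noise, and maximize a system utility under individual power budgets. Luo and Zhang (2008) showed that, for fixed $K$, the lower limit of the Lagrangian duality gap is zero as $N$ grows. We study this gap when $K$, $N$ and an upper bound $\gamma\ge1$ on the signal-to-noise ratios are all arbitrary. We show that time sharing can be removed from any allocation, within the same power budgets, at a rate loss per user of order at most

$$\frac{\sqrt K}{N}\ln\Big(1+\frac{\gamma N}{K}\Big)\quad (K\le N),\qquad\qquad \min\Big\{1,\sqrt{\frac{\ln(2+K/N)}{N}}\Big\}\ln(1+\gamma)\quad (K>N).$$

For the min-rate utility, these expressions equal the worst-case duality gap up to absolute constants. In particular, for fixed $\gamma$, the worst-case min-rate gap vanishes if and only if $\ln K=o(N)$. For fixed $K$ and $\gamma$, we also determine the worst-case order in $N$ for the proportional fairness and harmonic-rate utilities. If the signal-to-noise ratios are bounded below as well, the gap for these two utilities is $O(N^{-2})$, and the exponent is optimal.

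**Keywords:** Spectrum management, duality gap, max-min fairness, discrepancy

## I. Introduction

In a multicarrier system such as DSL or a shared wireless band, the power that one user places on a tone lowers the rates of other users on that tone. Choosing all power spectra jointly is a nonconvex problem, and is NP-hard for the usual system utilities [8]. A common remedy is to put prices on rates and powers and to optimize each tone separately. This dual decomposition approach in effect allows several power settings to take turns on one tone. The duality gap measures what is lost when each tone must carry a single setting. A designer needs to know how many tones make this loss small, and how that number grows as users are added.

The study of this gap goes back to Yu and Lui [15], who related it to a time-sharing property. Luo and Zhang [8, Theorem 8] used Lyapunov's convexity theorem to show that its lower limit is zero as the number $N$ of tones grows, for a fixed number $K$ of users and any continuous, concave, nondecreasing utility. They asked for an explicit bound at finite $N$, and later obtained $O(1/\sqrt N)$, with $O(1/N)$ for frequency flat channels [9]. Another line of work uses the Shapley–Folkman lemma [2], [12], [13]. By refining that lemma, Bi and Tang [4] reached the order $1/N$, with a factor logarithmic in the noise level, for the total throughput in a model with unit crosstalk coefficients. For a fairness criterion, the rate of every user has to be controlled. The Shapley–Folkman argument then bounds the loss per user by $K/N$ times a logarithm, which says nothing once $K$ is comparable to $N$.

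Square-root improvements of such bounds are known in discrepancy theory, starting with Spencer's theorem [11]. Closest to our work is the theorem of Ambrus and Bozzai [1], which rounds a point in a sum of convex hulls of subsets of $[-1,1]^d$ with error $O(\sqrt d)$ in each coordinate. Manurangsi and Suksompong [10] used discrepancy for both upper and lower bounds in fair division. These results do not apply directly here, because the powers in a time-sharing solution are unbounded and the budgets may not be exceeded. For smooth objectives without coupling constraints, gaps of order $N^{-2}$ were obtained by Wang [14] and by Bonnans et al. [5].

In this paper, we bound the duality gap for every utility admitted in [8], uniformly over all channels with signal-to-noise ratios at most $\gamma$, where $\gamma\geq 1$. We need no spectral mask, no bound on the crosstalk and no regularity across tones. For the min-rate utility, the bound is sharp in $K$, $N$ and $\gamma$ simultaneously. It replaces the factor $K$ of the Shapley–Folkman argument by $\sqrt K$, and it shows that asymptotic strong duality survives any subexponential growth in the number of users. The main step is to balance each dyadic range of powers separately, so that the budgets can be restored without a logarithmic penalty. We then fix $K$ and $\gamma$ and find the sharp rates in $N$ for all three nonlinear utilities considered in [8].

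## II. Problem Formulation

A *system* has $K$ users, $N$ tones, power budgets $P_k>0$, noise powers $\sigma_k^n>0$ and crosstalk coefficients $\alpha_{kj}^n\ge0$. If the power vector on tone $n$ is $z\in\Re_+^K$, user $k$ obtains the rate

$$R_k^n(z)=\ln\Big(1+\frac{z_k}{\sigma_k^n+\sum_{j\ne k}\alpha_{kj}^nz_j}\Big).\tag{1}$$

An *allocation* $s=(s^1,\dots,s^N)$, with $s^n\in\Re^K_+$, has average rates and powers

$$u_k(s)=\frac1N\sum_{n=1}^NR_k^n(s^n),\qquad p_k(s)=\frac1N\sum_{n=1}^Ns_k^n.$$

It is *feasible* if $p(s)\le P$. A *utility* is a continuous, concave function $H:\Re_+^K\to\Re$ that is nondecreasing in each argument. The standard examples are:

i) sum-rate, $H_1(u)=\frac1K\sum_ku_k$;

ii) proportional fairness, $H_2(u)=(\prod_ku_k)^{1/K}$;

iii) harmonic-rate, $H_3(u)=K(\sum_ku_k^{-1})^{-1}$, taken to be zero if some $u_k=0$;

iv) min-rate, $H_4(u)=\min_ku_k$.

The spectrum management problem and its Lagrangian dual have the values

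$$P_N^*=\max\{H(u(s)):p(s)\le P\},\qquad D_N^*=\inf_{\lambda,\mu\ge0}g(\lambda,\mu),$$

where

$$g(\lambda,\mu)=\sup_{t\ge0}\big(H(t)-\lambda^{\rm T}t\big)+\mu^{\rm T}P+\frac1N\sum_{n=1}^N\sup_{z\ge0}\big(\lambda^{\rm T}R^n(z)-\mu^{\rm T}z\big).\tag{2}$$

We call $P_k/\sigma_k^n$ the signal-to-noise ratio (SNR) of user $k$ on tone $n$. For $\gamma\ge1$, the *worst-case duality gap* $\Gamma_H(K,N,\gamma)$ is the supremum of $D_N^*-P_N^*$ over all systems with $K$ users, $N$ tones and all SNRs at most $\gamma$.

Two properties of (1) will be used often. First, $R_k^n$ is nonincreasing in the powers of the other users, is concave in $z_k$, and vanishes at $z_k=0$. Hence

$$R_k^n(\theta_1z_1,\dots,\theta_Kz_K)\ge\theta_kR_k^n(z),\qquad\theta\in[0,1]^K.\tag{3}$$

Second, if the SNRs of user $k$ are at most $\gamma_k$, then

$$0\le R_k^n(z)\le\ln(1+\gamma_kz_k/P_k).\tag{4}$$

### Time sharing

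A *mixed allocation* $S=(S^1,\dots,S^N)$ consists of random vectors in $\Re_+^K$, each taking finitely many values. The probabilities represent fractions of time. We define $u(S)$ and $p(S)$ by taking expectations, and call $S$ feasible if $p(S)\le P$. By (4) and Jensen's inequality, a feasible $S$ satisfies

$$\sum_{n\in F}E\,R_k^n(S^n)\le|F|\ln\big(1+\gamma_kN/|F|\big)\tag{5}$$

for every nonempty set $F$ of tones. In particular, $u_k(S)\le\ln(1+\gamma_k)$. The next two lemmas are standard.

**Lemma 1:** *$D_N^*$ is the maximum of $H(u(S))$ over feasible mixed allocations. Both this maximum and the infimum defining $D_N^*$ are attained.*

*Proof.* The set $Z$ of pairs $(u(S),p(S))$, over all mixed allocations, is convex. Consider the convex program of maximizing $H(t)$ over $t\ge0$ and $(r,p)\in Z$, subject to $t\le r$ and $p\le P$. Its value is the supremum of $H(u(S))$ over feasible $S$, which is finite by (5). Its dual function is (2). The choice $t=0$, $S^n=P/2$ is strictly feasible, so Slater's theorem gives equality of the values and dual attainment.

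By Carathéodory's theorem, we may assume that each $S^n$ has at most $2K+1$ values. Pass to a subsequence of a maximizing sequence along which all probabilities converge and each value either converges or tends to infinity in norm. If a value $z$ of probability $\pi$ tends to infinity, then $\pi\|z\|$ stays bounded, so $\pi\to0$ and $\pi R^n(z)\to0$. The limits of the other values form a feasible maximizer. ■

The Shapley–Folkman lemma [12] states that a point of $\sum_n\operatorname{conv}X_n$, with $X_n\subset\Re^d$, is a sum of points $x_n\in\operatorname{conv}X_n$ with $x_n\in X_n$ for all but at most $d$ indices. Applying it to $X_n=\{(R^n(z),z):z\in\operatorname{supp}S^n\}$ gives the following.

**Lemma 2:** *If $N\ge2K$, any mixed allocation can be made deterministic outside a set $F$ of $2K$ tones, without changing $u$ or $p$ and without enlarging the support on any tone.*

Switching off the tones in $F$ costs user $k$ at most $(2K/N)\ln(1+\gamma_kN/(2K))$, by (5). This is the Shapley–Folkman bound mentioned in Section I.

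## III. Duality Gap Analysis

We first let all parameters vary, and then turn to a fixed number of users.

### A. The case of arbitrarily many users and tones

Define

$$\Delta(K,N,\gamma)=\begin{cases}\dfrac{\sqrt K}{N}\,\ln\Big(1+\dfrac{\gamma N}{K}\Big),&K\le N,\\[3mm] \min\Big\{1,\sqrt{\dfrac{\ln(2+K/N)}{N}}\Big\}\,\ln(1+\gamma),&K>N.\end{cases}$$

*1) An upper bound for all utilities:* Our main result concerns the whole rate region. The loss of each user is bounded in terms of its own SNR, whatever the channels of the other users may be.

**Theorem 1:** *There is an absolute constant $C$ with the following property. Suppose that the SNRs of each user $k$ are at most $\gamma_k$, where $\gamma_k\ge1$. Then for every feasible mixed allocation $S$ there is a feasible allocation $s$ such that*

$$u_k(s)\ge u_k(S)-C\,\Delta(K,N,\gamma_k),\qquad k=1,\dots,K.$$

To see the idea, suppose that each tone alternates between two power vectors, of which one must be kept. A single tone may carry a large part of a user's budget, so the total powers cannot always be balanced. However, user $k$ can exceed the power $2^jP_k$ on only $O(2^{-j}N)$ tones. We choose the vectors so that the rate and the power in each dyadic range are balanced, with a normalized error that decreases geometrically in $j$. Excess power in a high range is then removed within that range, at a summable cost in rate. The full proof is in Appendix A.

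Let $\omega_H(\delta)$ be the largest value of $H(u)-H(v)$ over $u,v\in[0,\ln(1+\gamma)]^K$ with $\|u-v\|_\infty\le\delta$.

**Corollary 1:** *For every utility $H$ and every $\gamma\ge1$,*

$$\Gamma_H(K,N,\gamma)\le\omega_H\big(C\,\Delta(K,N,\gamma)\big).$$

*In particular, $\Gamma_H\le C\Delta$ if $H$ is 1-Lipschitz in the maximum norm, as $H_1$ and $H_4$ are.*

*Proof.* Apply Theorem 1 to a maximizer $S$ from Lemma 1, and let $v$ be the componentwise minimum of $u(s)$ and $u(S)$. Then $P_N^*\ge H(v)\ge D_N^*-\omega_H(C\Delta)$. ■

Thus, for fixed $K$, $H$ and $\gamma$, the lower limit in [8, Theorem 8] is a true limit for the rates (1), and the convergence is uniform over channels with SNRs at most $\gamma$.

*2) A matching lower bound for the min-rate utility:* Theorem 1 cannot be improved by more than a constant factor, even if the crosstalk coefficients are bounded.

**Theorem 2:** *Let $H=H_4$, $K\ge2$ and $\gamma\ge1$.*

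*(a) For every $N\ge1$ there is a system with SNRs at most $\gamma$ and crosstalk coefficients in $\{0,20\}$ for which $D_N^*-P_N^*\ge c\,\Delta(K,N,\gamma)$. Here $c>0$ is an absolute constant.*

*(b) If $K$ is a power of two, there is a single channel on the band $[0,1]$, constant on each of $K/2$ equal subbands, with all SNRs equal to $\gamma$ and crosstalk coefficients in $\{0,20\}$, whose $N$-tone discretization satisfies*

$$D_N^*-P_N^*\ge\frac{\sqrt K\,\ln(1+2\gamma)}{17N}$$

*for every odd multiple $N$ of $K/2$.*

In these systems, a sign matrix divides the users on each usable tone into two camps that interfere with each other. Time sharing serves every user half of the time. Without it, each tone must favor one camp, and some user falls short by an amount proportional to the discrepancy of the matrix. Part (b) shows that the factor $\sqrt K$ persists when the channel is held fixed as $N$ grows. The details are in Appendix B.

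**Corollary 2:** *For all $K\ge2$, $N\ge1$ and $\gamma\ge1$,*

$$c\,\Delta(K,N,\gamma)\le\Gamma_{H_4}(K,N,\gamma)\le C\,\Delta(K,N,\gamma).$$

*For fixed $\gamma$ and any sequence $K_N\ge2$, we have $\Gamma_{H_4}(K_N,N,\gamma)\to0$ if and only if $\ln K_N=o(N)$.*

*Proof.* The inequalities combine Corollary 1 and Theorem 2(a). If $K\le N$, then $\Delta\le\sqrt{\gamma/N}$, because $\ln(1+y)\le\sqrt y$. If $K>N$, the criterion follows from the formula for $\Delta$. ■

### B. The case of a fixed number of users

We now fix $K\ge2$ and $\gamma\ge1$ and let $N$ grow. In this subsection, implied constants depend only on $K$ and $\gamma$.

*1) Channels with deep fades:* If the SNRs have no lower bound, two users may have to compete for a single usable tone. This has the strongest effect on $H_2$, which is not Lipschitz near the boundary of $\Re_+^K$.

**Theorem 3:** *For fixed $K\ge2$ and $\gamma\ge1$, as $N\to\infty$,*

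$$\Gamma_{H_2}=\Theta\Big(\Big(\frac{\ln N}{N}\Big)^{2/K}\Big),\qquad\Gamma_{H_3}=\Theta\Big(\frac{\ln N}{N}\Big),\qquad\Gamma_{H_4}=\Theta\Big(\frac{\ln N}{N}\Big).$$

The proof is in Appendix C.

*2) Channels without deep fades:* Convergence is faster if the SNRs are also bounded below. This covers the discretizations of any fixed channel whose noise spectra are bounded away from zero and infinity.

**Theorem 4:** *Fix $K\ge2$ and $\gamma\ge1$. Uniformly over all systems with SNRs in $[1/\gamma,\gamma]$ and arbitrary crosstalk,*

$$D_N^*-P_N^*=O(N^{-2})\ \text{ for }H_2\text{ and }H_3,\qquad D_N^*-P_N^*=O(N^{-1})\ \text{ for }H_4.$$

*One frequency flat channel in this class attains all three orders along the odd values of $N$.*

The quadratic rate comes from the fact that an optimal mixed allocation uses only maximizers of the per-tone Lagrangians. Rounding misses the budgets by $O(1/N)$, and rescaling the powers to meet them changes these Lagrangians only to second order. In logarithmic power coordinates, the relevant derivatives are bounded independently of the crosstalk. Appendix D gives the proof.

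The table below collects the sharp worst-case orders for fixed $K$ and $\gamma$. In the second row, the lower bounds are proved for odd $N$.

| Channel class | Proportional fairness $H_2$ | Harmonic-rate $H_3$ | Min-rate $H_4$ |
|---|---|---|---|
| SNRs at most $\gamma$ | $(\ln N/N)^{2/K}$ | $\ln N/N$ | $\ln N/N$ |
| SNRs in $[1/\gamma,\gamma]$ | $1/N^2$ | $1/N^2$ | $1/N$ |

## IV. Discussions

The Lagrangian dual can be accurate even when tones do not outnumber users. With $K=N$ and bounded SNRs, removing time sharing costs each user only $O(1/\sqrt N)$, and the loss still vanishes for any subexponential number of users. These are additive guarantees, so they are informative when the users' rates are larger than $\Delta$. They concern the value of the relaxation and do not remove the difficulty of solving the per-tone problems in (2) for large $K$.

Theorem 8 of [8] is phrased for general measurable rate functions, whereas we have worked with the rates (1). The proof of Theorem 1 uses only (3) and (4), so it extends to any rate model with those two properties.

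Several questions remain. Corollary 1 covers the sum-rate utility, but we do not claim that it is sharp there, and bounds designed for that utility, such as [4], can have a better dependence on $K$. We have not determined the sharp dependence on $K$ for $H_2$ and $H_3$, or for frequency flat channels. Finally, systems whose SNRs are all far below one are covered by taking $\gamma=1$, but a smaller bound should hold for them.

## Appendix A. Proof of Theorem 1

In Appendices A and B, $C$ and $c$ denote positive absolute constants that may change from line to line. Write

$$L_k=\ln(1+\gamma_k)\ge\ln2,\qquad\ell(M)=\ln(2+K/M).$$

We use the following result of Lovett and Meka [7, Theorem 4 of the arXiv version]. Their statement gives coordinates within $\delta$ of $\pm1$ for every small $\delta>0$. The form below follows by compactness.

**Partial coloring lemma:** *Let $v_1,\dots,v_q\in\Re^m$ and $x^0\in[-1,1]^m$, and let $\tau_1,\dots,\tau_q\ge0$ satisfy $\sum_i e^{-\tau_i^2/16}\le m/16$. Then there is $x\in[-1,1]^m$ with at least $m/2$ coordinates in $\{\pm1\}$ such that $|v_i^{\rm T}(x-x^0)|\le\tau_i\|v_i\|_2$ for all $i$.*

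Iterating it in the usual way gives a version of Spencer's theorem in which sparser vectors have smaller errors.

**Lemma 3:** *Let $V_0,\dots,V_J$ be families of at most $2K$ vectors each in $[-1,1]^M$. Suppose that every vector in $V_j$ has at most $4M2^{-j}$ nonzero entries. Then there is $x\in\{\pm1\}^M$ such that*

$$|v^{\rm T}x|\le d_j:=C\,2^{-j/8}\sqrt{M\ell(M)}\qquad\text{for all }j\text{ and all }v\in V_j.$$

*Proof.* Start from $x=0$. In round $i=0,1,\dots$, apply the partial coloring lemma to the $m$ coordinates that are not yet $\pm1$, keeping the others fixed. Then $m\le2^{-i}M$, and we stop when $m=0$. For vectors in $V_j$, use the threshold given by

$$\tau_j^2=16\ln\big(2^{j+6}(1+K/m)\big).$$

These thresholds are admissible, since

$$\sum_{j\ge0}2K\,e^{-\tau_j^2/16}=\frac{K}{16(1+K/m)}\le\frac m{16}.$$

Put $y=2^jM/m$, so that $y\ge2^{i+j}$. Since $1+K/m\le(M/m)(2+K/M)$,

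$$\tau_j^2\le16\big(6\ln2+\ell(M)+\ln y\big)\le C\ell(M)\,y^{1/4}.$$

The restriction of $v\in V_j$ to the $m$ free coordinates has squared norm at most

$$\min\{m,4M2^{-j}\}\le\sqrt{4mM2^{-j}}=2My^{-1/2}.$$

Hence round $i$ changes $v^{\rm T}x$ by at most $C\sqrt{M\ell(M)}\,y^{-1/8}\le C\sqrt{M\ell(M)}\,2^{-(i+j)/8}$. Summing over $i$ proves the lemma. ■

The next lemma is the main step. It merges two allocations into one that meets the budgets.

**Lemma 4:** *Consider a system with $M$ tones in which the SNRs of user $k$ are at most $\gamma_k$, where $\gamma_k\geq1$. Let $a$ and $b$ be allocations with $(p(a)+p(b))/2\le P$, and let $\bar u=(u(a)+u(b))/2$. Then there is a feasible allocation $s$ with*

$$u_k(s)\ge\bar u_k-CL_k\sqrt{\ell(M)/M},\qquad k=1,\dots,K.$$

*Proof.* **Selection.** Say that user $k$ has *level* $0$ in the power vector $z$ if $z_k\le P_k$, and level $j\ge1$ if $2^{j-1}P_k<z_k\le2^jP_k$. At level $j$, (4) gives

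$$R_k^n(z)\le L_k+j\ln2\le(j+1)L_k.\tag{6}$$

Let $\chi_{kj}(z)$ be the indicator that user $k$ has level $j$ in $z$. The functions

$$f_{kj}(z)=\frac{\chi_{kj}(z)\,z_k}{2^jP_k},\qquad h_{kj}^n(z)=\frac{\chi_{kj}(z)\,R_k^n(z)}{(j+1)L_k}$$

take values in $[0,1]$. Let $V_j$ consist of the $2K$ vectors

$$\big(f_{kj}(a^n)-f_{kj}(b^n)\big)_{n=1}^M,\qquad\big(h_{kj}^n(a^n)-h_{kj}^n(b^n)\big)_{n=1}^M,\qquad k=1,\dots,K.$$

Only finitely many levels occur. Since $\sum_n(a_k^n+b_k^n)\le2MP_k$, user $k$ has level $j\ge1$ in at most $4M2^{-j}$ of the $2M$ vectors $a^n,b^n$. The support condition of Lemma 3 therefore holds for $j\ge1$, and it is trivial for $j=0$.

Take $x$ from Lemma 3. Set $w^n=a^n$ if $x_n=1$, and $w^n=b^n$ otherwise. Define

$$p_{kj}=\sum_n\chi_{kj}(w^n)\,w_k^n,\qquad r_{kj}=\sum_n\chi_{kj}(w^n)\,R_k^n(w^n).$$

Let $\bar p_{kj}$ and $\bar r_{kj}$ be the averages of the corresponding sums for $a$ and for $b$. Then $\sum_j\bar p_{kj}\le MP_k$ and $\sum_j\bar r_{kj}=M\bar u_k$. Any function $f$ satisfies

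$$f(w^n)-\tfrac12\big(f(a^n)+f(b^n)\big)=\tfrac12x_n\big(f(a^n)-f(b^n)\big),$$

so Lemma 3 yields

$$p_{kj}\le\bar p_{kj}+2^jP_kd_j,\qquad r_{kj}\ge\bar r_{kj}-(j+1)L_kd_j.\tag{7}$$

**Repair of the high levels.** For $j\ge1$, put $\theta_{kj}=\bar p_{kj}/p_{kj}$ if $p_{kj}>\bar p_{kj}$, and $\theta_{kj}=1$ otherwise. Put $\theta_{k0}=1$. Form $\tilde w$ by multiplying $w_k^n$ by $\theta_{kj}$ whenever user $k$ has level $j$ in $w^n$.

For $j\ge1$, there are at most $p_{kj}/(2^{j-1}P_k)$ such tones. By (6) and (7),

$$(1-\theta_{kj})\,r_{kj}\le(j+1)L_k\,\frac{(1-\theta_{kj})\,p_{kj}}{2^{j-1}P_k}\le2(j+1)L_kd_j.$$

Using (3) and (7), we obtain

$$\sum_nR_k^n(\tilde w^n)\ge\sum_j\theta_{kj}r_{kj}\ge M\bar u_k-3L_k\sum_j(j+1)d_j.$$

Also $\theta_{kj}p_{kj}\le\bar p_{kj}$ for $j\ge1$, so (7) with $j=0$ gives $\sum_n\tilde w_k^n\le(M+d_0)P_k$.

**Repair of level zero.** Let $\theta=M/(M+d_0)$ and $s=\theta\tilde w$. Then $s$ is feasible. We have $(1-\theta)M\le d_0$, and $\bar u_k\le L_k$ by (5). Another application of (3) gives

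$$Mu_k(s)\ge M\bar u_k-L_kd_0-3L_k\sum_j(j+1)d_j\ge M\bar u_k-CL_k\sqrt{M\ell(M)},$$

because $\sum_j(j+1)2^{-j/8}$ converges. ■

We pass to arbitrary probabilities by repeated halving. This device is due to Lovász, Spencer and Vesztergombi [6]; see [1], [3] for its use with several choices per coordinate.

**Lemma 5:** *In the system of Lemma 4, for every feasible mixed allocation $S$ there is a feasible allocation $s$ with $u_k(s)\ge u_k(S)-CL_k\sqrt{\ell(M)/M}$ for all $k$.*

*Proof.* Round every probability down to a multiple of $2^{-t}$, and move the remaining mass to the zero vector. This preserves feasibility. For large $t$, it lowers each $u_k$ by at most $L_k\sqrt{\ell(M)/M}$.

Let $\Sigma_i$ be the system with $2^i$ copies of each tone and with the same budgets. Its SNRs are unchanged. The rounded mixed allocation can be viewed as a feasible allocation of $\Sigma_t$ with the same average rates. A feasible allocation of $\Sigma_{i+1}$ is a pair of allocations of $\Sigma_i$ satisfying the hypothesis of Lemma 4. Applying that lemma for $i=t-1,\dots,0$ produces a feasible allocation of $\Sigma_0$. The further loss of user $k$ is at most

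$$CL_k\sum_{i\ge0}\sqrt{\frac{\ell(2^iM)}{2^iM}}\le CL_k\sqrt{\frac{\ell(M)}{M}}\sum_{i\ge0}2^{-i/2},$$

which proves the lemma. ■

We can now prove Theorem 1.

If $K>N$, use Lemma 5 with $M=N$ when $\ell(N)\le N$. Otherwise use $s=0$, which loses at most $L_k$.

If $K\le N\le2K$, Lemma 5 with $M=N$ again suffices, since $\ell(N)\le\ln3$, $N^{-1/2}\le\sqrt{2K}/N$ and $L_k\le\ln(1+\gamma_kN/K)$.

Finally, let $N>2K$. By Lemma 2, we may assume that $S^n=s^n$ is deterministic outside a set $F$ of $M=2K$ tones. Regard $F$ as a system with the residual budgets

$$P_k'=\frac1M\Big(NP_k-\sum_{n\notin F}s_k^n\Big)\in\Big[0,\frac{NP_k}{M}\Big].$$

Users with $P_k'=0$ are silent on $F$ and can be omitted from this system, which only decreases $\ell(M)$. The restriction of $S$ to $F$ is feasible, and the SNRs of user $k$ there are at most $\gamma_kN/M$, a number that is at least one. Apply Lemma 5 on $F$ and keep the other tones unchanged. The resulting allocation is feasible for the original system, and user $k$ loses at most

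$$\frac MN\cdot C\ln\Big(1+\frac{\gamma_kN}{M}\Big)\sqrt{\frac{\ell(M)}{M}}\le C\,\frac{\sqrt K}{N}\ln\Big(1+\frac{\gamma_kN}{K}\Big).$$

This completes the proof. ■

## Appendix B. Proof of Theorem 2

Let $A\in\{\pm1\}^{q\times m}$, where $2\le2q\le K$ and $1\le m\le N$. Put

$$\operatorname{disc}A=\min_{x\in\{\pm1\}^m}\|Ax\|_\infty,\qquad\rho=\frac{2\gamma N}{m}\ge2,\qquad\kappa=\ln(1+\rho)-\frac{\rho}{1+\rho}.$$

We will use the inequalities

$$\kappa\ge\tfrac13\ln(1+\rho),\qquad\kappa\ge\ln(1+\rho/20)+\tfrac3{20}.\tag{8}$$

Both hold at $\rho=2$, where $\kappa>0.43$. They persist for $\rho\ge2$, since $d\kappa/d\rho=\rho/(1+\rho)^2$ exceeds the derivatives of both right-hand sides.

Define a system $\Sigma(A)$, with all budgets equal to $\gamma$, as follows.

- There are $2q$ *paired* users $(i,\varepsilon)$, where $1\le i\le q$ and $\varepsilon=\pm1$.
- On a tone $n\le m$, user $(i,\varepsilon)$ has noise $1$ and belongs to the *camp* $\varepsilon A_{in}\in\{\pm1\}$. The crosstalk coefficient is $20$ between users in opposite camps and $0$ within a camp.
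- On a tone $n>m$, the paired users have noise $1+\rho$ and there is no crosstalk.
- The other $K-2q$ users have noise $1$ on every tone, and neither cause nor receive crosstalk.

All SNRs are at most $\gamma$. On each tone $n\le m$, let the two camps take turns, each with probability $1/2$ and with power $\rho$ per user. Keep the paired users silent elsewhere. This is feasible and gives every paired user the rate

$$u_0=\frac{m}{2N}\ln(1+\rho).$$

The unpaired users obtain $L=\ln(1+\gamma)\ge u_0$ with constant power. By Lemma 1, for every utility,

$$D_N^*\ge H(u_0,\dots,u_0,L,\dots,L),\tag{9}$$

where $u_0$ appears $2q$ times.

**Lemma 6:** *Let $s$ be feasible for $\Sigma(A)$, and put $e_k=N(u_0-u_k(s))$. There is a pair $\{k,k'\}=\{(i,1),(i,-1)\}$ for which $T=e_k+e_{k'}$ satisfies*

$$T\ge0,\qquad e_k+\tfrac12T\ge\tfrac12\kappa\operatorname{disc}A.$$

*Proof.* For a paired user $k$, define the *surplus* $\xi_k^n=R_k^n(s^n)-s_k^n/(1+\rho)$. Since $Nu_0=m\kappa/2+\gamma N/(1+\rho)$, feasibility gives

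$$e_k\ge\frac{m\kappa}{2}-\sum_n\xi_k^n.\tag{10}$$

The surplus is nonpositive for $n>m$. On every tone it is at most $\max_{t\ge0}[\ln(1+t)-t/(1+\rho)]=\kappa$.

For $n\le m$, let $x_n$ be a camp with the larger total power, and let $X_n$ be that total. Call its members *winners* and the other paired users *losers*. A loser $k$ has rate at most $s_k^n/(1+20X_n)\le1/20$. Call the tone *weak* if $20X_n<\rho$.

On a tone that is not weak, losers have nonpositive surplus. On a weak tone, losers have surplus at most $1/20$, and winners have surplus at most $\ln(1+\rho/20)\le\kappa-3/20$, by (8).

Let $W$ be the number of weak tones. Each pair has one winner and one loser on each tone $n\le m$. Hence (10) gives $T\ge W/10$ for every pair. User $(i,\varepsilon)$ wins on $(m+\varepsilon(Ax)_i)/2$ tones, so some user $k$ wins on at most $(m-\operatorname{disc}A)/2$ tones. For this user, (10) gives $e_k\ge\frac12\kappa\operatorname{disc}A-W/20$. The two bounds imply the lemma. ■

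Both $e_k$ and $T/2$ are at most $\max\{e_k,e_{k'}\}$, so this maximum is at least $\frac14\kappa\operatorname{disc}A$. Together with (8) and (9), this shows that for $H_4$,

$$D_N^*-P_N^*\ge\frac{\operatorname{disc}A}{12N}\,\ln\Big(1+\frac{2\gamma N}{m}\Big).\tag{11}$$

It remains to choose $A$. We use the two standard examples of large discrepancy, namely random matrices and Hadamard matrices.

**Lemma 7:** *If $m=rh$ for positive integers $r,h$, and $q\ge16^rm$, then some $A\in\{\pm1\}^{q\times m}$ has $\operatorname{disc}A\ge\frac12\sqrt{rm}$.*

*Proof.* A sum $Y$ of $h$ independent uniform signs has $EY^2=h$ and $EY^4\le3h^2$. The Paley–Zygmund inequality and symmetry give $\Pr(Y\ge\sqrt h/2)\ge3/32>1/16$.

Choose $A$ uniformly at random, and fix $x\in\{\pm1\}^m$. Splitting a row into $r$ blocks of length $h$ shows that $(Ax)_i\ge r\sqrt h/2=\frac12\sqrt{rm}$ with probability at least $16^{-r}$. The probability that this fails in every row is at most $\exp(-q16^{-r})\le e^{-m}$. Since $2^me^{-m}<1$, a union bound over $x$ proves the lemma. ■

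*Proof of (a).* Let $q=\lfloor K/2\rfloor\ge K/3$. There are three cases.

1. Suppose $q<16$. Take $m=1$ and any $A$, so that $\operatorname{disc}A=1$. Since $K\le31$, we have $\Delta\le31\ln(1+\gamma N)/N$, and (11) suffices.

2. Suppose $16\le q\le16N$. Apply Lemma 7 with $r=1$ and $m=\lfloor q/16\rfloor$. Then $K/96\le m\le\min\{K,N\}$, and the right-hand side of (11) is at least
$$c\,\frac{\sqrt K}{N}\ln\Big(1+\frac{\gamma N}{\min\{K,N\}}\Big).$$
For $K\le N$, this is $c\Delta$. Otherwise $N<K\le33N$, and the claim follows from $\Delta\le\sqrt{(\ln35)/N}\,\ln(1+\gamma)$.

3. Suppose $q>16N$. Apply Lemma 7 with $r=\min\{N,\lfloor\log_{16}(q/N)\rfloor\}$ and $h=\lfloor N/r\rfloor$. Then $N/2\le m\le N$, $16^rm\le q$, and $r\ge c\min\{N,\ln(2+K/N)\}$. The right-hand side of (11) is at least $c\sqrt{r/N}\,\ln(1+\gamma)\ge c\Delta$.

*Proof of (b).* Let $q=K/2$, and let $B$ be a $q\times q$ Hadamard matrix. Form $A$ by repeating each column of $B$ consecutively $N/q$ times. Then $m=N$, all SNRs equal $\gamma$, and $\Sigma(A)$ is the discretization of a piecewise constant channel that does not depend on $N$.

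Since $N/q$ is odd, for each $x\in\{\pm1\}^N$ we have $Ax=By$, where $y$ is a vector of odd integers. Thus $\|Ax\|_2^2=q\|y\|_2^2\ge q^2$, and so $\operatorname{disc}A\ge\sqrt q$. The claim follows from (11), because $12\sqrt2<17$. ■

## Appendix C. Proof of Theorem 3

In Appendices C and D, constants depend only on $K$ and $\gamma$, and $L=\ln(1+\gamma)$. The statement for $H_4$ follows from Corollary 2.

*Upper bounds.* On the positive orthant, the partial derivatives of $H_3$ are positive, and their sum is

$$K\sum_ku_k^{-2}\Big/\Big(\sum_ku_k^{-1}\Big)^2\le K.$$

Hence $\omega_{H_3}(\delta)\le K\delta$, and Corollary 1 gives the bound for $H_3$.

For $H_2$, let $N\ge2K$, and take an optimal mixed allocation $S$ in the form given by Lemma 2. Its rates are positive. Order the users so that $u_1(S)\le\dots\le u_K(S)$, and put $v=u_2(S)$.

On each tone $n\in F$, let user 1 transmit alone with power $ES_1^n$. The resulting allocation is feasible, and by Jensen's inequality the rate of user 1 does not decrease. By (5), every other user loses at most

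$$\delta=\frac{2K}{N}\ln\Big(1+\frac{\gamma N}{2K}\Big).$$

Thus each user loses at most the fraction $\min\{1,\delta/v\}\le(\delta/v)^{2/K}$ of its rate. Since $H_2$ is monotone and homogeneous, and $H_2(u(S))\le v^{2/K}L^{1-2/K}$, we obtain $D_N^*-P_N^*\le L^{1-2/K}\delta^{2/K}$.

*Lower bounds.* Use $\Sigma(A)$ with $q=m=1$, so that $\rho=2\gamma N$ and $u_0=\ln(1+2\gamma N)/(2N)$. By (9), $D_N^*\ge c(\ln N/N)^{2/K}$ for $H_2$, and $D_N^*\ge u_0\ge c\ln N/N$ for $H_3$.

In a feasible allocation, each paired user collects a total rate of at most $\gamma N/(1+\rho)\le1/2$ on the tones $n>1$. On tone 1, the loser gets at most $1/20$ and the winner at most $\ln(1+\gamma N)$. Their average rates are therefore at most $1/N$ and $(1+\ln(1+\gamma N))/N$, and all other rates are at most $L$.

It follows that $P_N^*=O((\ln N/N^2)^{1/K})$ for $H_2$, and $P_N^*\le K/N$ for $H_3$. In both cases $P_N^*=o(D_N^*)$, which proves the lower bounds. ■

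## Appendix D. Proof of Theorem 4

Measuring the power of user $k$ in units of $P_k$ changes the crosstalk coefficients but not the SNRs. For the upper bounds, we may therefore assume that $P_k=1$ and $\sigma_k^n\in[1/\gamma,\gamma]$. We may also assume that $N$ is large, since the gap never exceeds $L$.

*Upper bound for $H_2$ and $H_3$.* Let $S$ and $(\lambda,\mu)$ be optimal, as in Lemma 1, and put $\bar u=u(S)$. Letting the users take equal turns at unit power shows that $H(\bar u)\ge\frac1K\ln(1+1/\gamma)$. Moreover, $\bar u\in[0,L]^K$, and $H$ vanishes on the boundary of $\Re_+^K$. Hence $\bar u$ lies in a compact subset of the open orthant that depends only on $K$ and $\gamma$.

Write $\Lambda_n(z)=\lambda^{\rm T}R^n(z)-\mu^{\rm T}z$ and $\phi_n=\sup_{z\ge0}\Lambda_n(z)\ge0$. Then

$$D_N^*=g(\lambda,\mu)\ge H(\bar u)-\lambda^{\rm T}\bar u+\mu^{\rm T}\mathbf 1+\frac1N\sum_nE\Lambda_n(S^n)=H(\bar u)+\mu^{\rm T}(\mathbf 1-p(S))\ge D_N^*.$$

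Equality holds throughout. It follows that $\lambda=\nabla H(\bar u)$, that every point in the support of $S^n$ maximizes $\Lambda_n$, and that

$$\mu^{\rm T}(\mathbf 1-p(S))=0,\qquad\frac1N\sum_n\phi_n=\lambda^{\rm T}\bar u-\mu^{\rm T}\mathbf 1.\tag{12}$$

In particular, each $\lambda_k$ lies between two positive constants. Also, both $\mu^{\rm T}\mathbf 1$ and $\frac1N\sum_n\phi_n$ are at most $\lambda^{\rm T}\bar u\le C_1$, for a constant $C_1$.

We next bound the powers used by $S$. Letting user $k$ transmit alone gives $\phi_n\ge\lambda_k\ln(1+t/\gamma)-\mu_kt$ for all $n$ and all $t\ge0$. Choose a constant $t$ so large that $\lambda_k\ln(1+t/\gamma)\ge C_1+1$. Averaging over $n$ gives $\mu_k\ge1/t$. By (12), $p(S)=\mathbf 1$. If $z$ maximizes $\Lambda_n$ and $z_k>0$, then

$$\mu_k=\sum_j\lambda_j\frac{\partial R_j^n}{\partial z_k}(z)\le\lambda_k\frac{\partial R_k^n}{\partial z_k}(z)\le\frac{\lambda_k}{z_k}.$$

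Thus all powers in the support of $S$ are $O(1)$, and by (4) so are the corresponding rates.

Apply Lemma 2, and choose any support point on each tone of $F$. This gives an allocation $a$ such that each $a^n$ maximizes $\Lambda_n$, and

$$u(a)=\bar u+O(1/N),\qquad p(a)=\mathbf 1+O(1/N).$$

For $y\in\Re^K$, define the allocation $a(y)$ by $a_k^n(y)=e^{y_k}a_k^n$. Let $s=a(y^*)$, where $y_k^*=-\ln p_k(a)=O(1/N)$. Then $p(s)=\mathbf 1$, so $s$ is feasible.

Each $R_k^n(a^n(y))$ is the difference of two functions of the form $\ln(\sigma+\sum_jb_je^{y_j})$, with $\sigma>0$ and $b_j\ge0$. Such a function has first derivatives $\pi_j\in[0,1]$ and second derivatives $\pi_j\delta_{ij}-\pi_i\pi_j\in[-1,1]$, whatever the $b_j$ may be. Consequently $u(s)=\bar u+O(1/N)$, and the function $y\mapsto\Lambda_n(a^n(y))$ has second derivatives $O(1)$ for $\|y\|_\infty\le1$.

This function is maximal at $y=0$, so its gradient vanishes there. Hence $\Lambda_n(s^n)\ge\phi_n-O(N^{-2})$. Averaging over $n$, and using (12) and $p(s)=\mathbf 1$, we get

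$$\lambda^{\rm T}(u(s)-\bar u)\ge-O(N^{-2}).$$

The Hessian of $H$ is $O(1)$ near $\bar u$, and $\lambda=\nabla H(\bar u)$. Taylor's theorem now gives $H(u(s))\ge D_N^*-O(N^{-2})$.

*Upper bound for $H_4$.* Let $N\ge4K^2+4K$, and take an optimal $S$ in the form given by Lemma 2. At most $N/2$ tones outside $F$ carry a total power above $2K$. We can therefore choose a set $G$ of $2K^2$ tones outside $F$, each with total power at most $2K$.

Switch off all users on $F\cup G$. On $G$, each user loses a total rate of at most $2K^2\ln(1+2K\gamma)$. Now assign a separate tone of $G$ to each pair $(k,n)$ with $n\in F$. Let user $k$ transmit alone on that tone with power $b=ES_k^n$. The budgets are respected, and the rate obtained is at least

$$\ln(1+b/\gamma)\ge\ln(1+\gamma b)-2\ln\gamma\ge E\,R_k^n(S^n)-2\ln\gamma.$$

Each user's average rate therefore falls by at most $\big(2K^2\ln(1+2K\gamma)+4K\ln\gamma\big)/N$.

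*Lower bounds.* Let $N$ be odd, and use $\Sigma(A)$ with $q=1$, $m=N$ and $A=(1,\dots,1)$. This is a frequency flat channel that does not depend on $N$, with all SNRs equal to $\gamma$. Here $\operatorname{disc}A=1$, and both $\kappa$ and $u_0=\frac12\ln(1+2\gamma)$ are constants. The bound for $H_4$ is (11).

For any feasible allocation, Lemma 6 gives $T\ge0$ and $e_k-e_{k'}=2e_k-T\ge\kappa-2T$. If $T\ge\kappa/4$, then

$$\sqrt{u_ku_{k'}}\le\tfrac12(u_k+u_{k'})\le u_0-\frac{\kappa}{8N}.$$

Otherwise $|u_k-u_{k'}|\ge\kappa/(2N)$ and $u_k+u_{k'}\le2u_0$, so

$$u_ku_{k'}\le u_0^2-\frac{\kappa^2}{16N^2}.$$

In either case, the geometric mean of the two rates is at most $u_0-c/N^2$, and hence so is their harmonic mean.

For $H=H_2$ or $H_3$, put $\Psi(t)=H(t,t,L,\dots,L)$. We have shown that $P_N^*\le\Psi(u_0-c/N^2)$, while $D_N^*\ge\Psi(u_0)$ by (9). Since $\Psi$ is concave and $\Psi'(u_0)>0$, the gap is at least $c\,\Psi'(u_0)/N^2$. ■
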